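\documentclass[12pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\M}{\mathsf M}
\newcommand{\E}{\mathsf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\title{L.S.D. of superpositions of separable covariances: a lower bound on the number of components and the limits of commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
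\maketitle

\begin{abstract}
We ask which laws arise as the limiting spectral distribution (L.S.D.) of $S_n=\frac1nXX^*$, where $X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2}$ is $p\times n$ and $p/n\to c\in(0,\infty)$. Hazarika and Paul found the L.S.D. when the $A_r$ commute and the $B_r$ commute. We prove two separation results, both for every $c$. First, fix $K+1$ positive weights and distinct numbers $a_j\ge0$. For small $\eps>0$, the mixture of the Marchenko--Pastur laws with scales $1+\eps a_j$ comes from a diagonal model with $K+1$ components, but it is at positive distance from the L.S.D.s of all $K$-component models. These may be commuting models, or noncommuting Gaussian models with bounded normalized traces. Second, there is a two-component model, commuting outside an arbitrarily small fraction of the coordinates, whose population spectrum and L.S.D. cannot be approximated together by commuting models with any number of components. The distances obtained are not explicit.
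\end{abstract}

\section{Introduction}

The spectrum of a large sample covariance matrix is well understood when the data have a separable covariance. Zhang (2006) established the L.S.D., and Couillet and Hachem (2014) described its density and support. To allow interaction between rows and columns, Hazarika and Paul (2025), cited below as HP, consider
\begin{equation}\label{model}
S_n=\frac1nX_nX_n^*,\qquad X_n=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2}.
\end{equation}
Here the $Z_r$ are independent $p\times n$ matrices of standardized innovations, and the scaling matrices $A_r,B_r$ are p.s.d. Suppose that the $A_r$ commute, that the $B_r$ commute, and that their joint spectral distributions converge to laws $H,G$ on $\mathbb R_+^K$. Under moment and trace conditions, HP show that the L.S.D. exists and is determined by $(c,H,G)$. They also allow commutativity to fail by perturbations of rank or nuclear norm $o(p)$, and they raise the problem of determining $K$.

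Related limit theorems cover variance profiles (Hachem, Loubaton and Najim, 2007), Gaussian mixtures (Benaych-Georges and Couillet, 2016) and general independent columns (Mei, Wang and Yao, 2023). Since HP appeared, Deitmar (2026) has derived deterministic equivalents without commutativity, and Hazarika and Paul (2026) have proved a CLT for linear spectral statistics.

These results compute the spectrum of a given model. They do not say whether a larger family of models produces new limit laws. If a bounded number of components could approximate every L.S.D., the limiting spectrum could never show that $K$ is large. If commuting models with many components could imitate every noncommuting one, the equations of HP would describe the general case after a change of $K$, $H$ and $G$. We address both possibilities.

Theorem \ref{thmK} shows that, for every $K$ and $c$, some diagonal model with $K+1$ components has an L.S.D. that cannot be approximated with $K$ components. The competing scaling matrices may have any number of distinct eigenvalues and, for Gaussian innovations, need not commute. The closest earlier result known to us concerns $K=1$. Couillet and Hachem (2014) show that a separable L.S.D. has a density which is analytic wherever it is positive, and this excludes an exact separable representation of our example. The regularity theory of Alt, Erd\H os and Kr\"uger (2020) covers general covariances, but it assumes a flatness condition that we cannot impose on competitors.

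Theorem \ref{thmC} and Corollary \ref{corC} give a model with two noncommuting components that no sequence of commuting models can imitate, even if $K\to\infty$. Here imitation means matching the L.S.D. together with either the population spectrum or the L.S.D. at a second, sufficiently small, aspect ratio. In this sense the $o(p)$ in the relaxation of HP cannot be replaced by any fixed fraction of $p$. We do not know whether the L.S.D. at a single ratio suffices for this second separation.

Section \ref{secKnown} collects the results that we quote, and Section \ref{secModel} defines the classes of laws to be compared. Sections \ref{secK} and \ref{secC} contain the two main theorems. Section \ref{secEx} gives a numerical instance. The longer proofs are in the appendices.

\section{Some established results}\label{secKnown}

By a \emph{tracial algebra} we mean a von Neumann algebra with a faithful normal tracial state $\tau$. The basic examples are the $p\times p$ matrices with the normalized trace and $L^\infty$ of a probability space. The first result is due to Speicher (1998) and Shlyakhtenko (1999); see also Jekel, Lee, Nelson and Pi (2025, Section 1.1).

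\begin{theorem}\label{semi}
Let $\cS$ be a normal completely positive map on a tracial algebra $\cD$, with $\tau(a\,\cS b)=\tau(b\,\cS a)$. Some larger tracial algebra, with trace-preserving conditional expectation $\E$ onto $\cD$, contains a $\cD$-valued semicircular element $Y=Y^*$ with covariance $\E(YaY)=\cS a$. The odd moments of $Y$ vanish, $\|Y\|^2\le4\|\cS1\|$, and $R=\E(z-Y)^{-1}$ satisfies $R^{-1}=z-\cS R$ for $z\notin[-\|Y\|,\|Y\|]$. For $T=T^*\in\cD$, the element $TYT$ is semicircular with covariance $a\mapsto T\cS(TaT)T$.
\end{theorem}

The link with random matrices follows from Theorem A and Proposition 2.8 of Jekel et al.\ (2025), which build on Bandeira, Boedihardjo and van Handel (2023).

\begin{theorem}\label{gauss}
Let $Y_n$ be centered Gaussian Hermitian matrices. Suppose that $\|\mathbb EY_n^2\|$ is bounded and that the covariance matrix of the entries tends to $0$ in operator norm. Then each normalized moment of $Y_n$ differs by $o(1)$, in probability, from that of the semicircular element with covariance $a\mapsto\mathbb E\,Y_naY_n$.
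\end{theorem}

We use the rank inequality in the following form. If $Y,Y'$ are self-adjoint and $\Pi Y\Pi=\Pi Y'\Pi$ for a projection $\Pi$, then their distribution functions satisfy
\begin{equation}\label{rank}
\|F^Y-F^{Y'}\|_\infty\le\tau(1-\Pi).
\end{equation}
Indeed, the ranges of $\ind_{\{Y>x\}}$, $\ind_{\{Y'\le x\}}$ and $\Pi$ have no common nonzero vector. Finally, we need the classical theorems of B\'ezout and Chevalley.

\begin{theorem}\label{bezout}
A system of $k$ polynomial equations of degree at most $2$ on $\mathbb C^k$ has at most $2^k$ solutions at which its Jacobian is invertible. The image of a constructible set under a polynomial map is constructible. A constructible subset of an irreducible curve is finite or has finite complement.
\end{theorem}

\section{Model and preliminaries}\label{secModel}

We work with a class of models that contains \eqref{model} and is stable under limits.

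\begin{definition}
A \emph{model} $\M$ consists of tracial algebras $\cA,\cB$ and normal completely positive maps $\eta:\cB\to\cA$ and $\eta^*:\cA\to\cB$ with $\tau(a\,\eta b)=\tau(b\,\eta^*a)$. Its \emph{rank} is the dimension of the range of $\eta$, possibly infinite. It is \emph{commutative} if $\cA$ and $\cB$ are. We put $d=\eta1$ and $e=\eta^*1$. The law $P(\M)$ of $d$ is the \emph{population spectrum}.
\end{definition}

For \eqref{model} we have $\eta b=\frac1n\mathbb E\,X_nbX_n^*=\sum_r\tau(B_rb)A_r$. The rank is at most $K$, and $d=\mathbb ES_n$.

Given $c>0$, equip $\cD=\cA\oplus\cB$ with the trace and the covariance
\[
\tau_c(a\oplus b)=\frac{c\,\tau(a)+\tau(b)}{1+c},\qquad \cS_c(a\oplus b)=\eta b\oplus c\,\eta^*a.
\]
Let $Y$ be given by Theorem \ref{semi}, and put $u\oplus v=\E(1+tY^2)^{-1}$ for $t>-\|Y\|^{-2}$. Then
\begin{equation}\label{dyson}
u=(1+t\,\eta v)^{-1},\qquad v=(1+ct\,\eta^*u)^{-1}.
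\end{equation}

\begin{definition}
The \emph{L.S.D. of $\M$ at ratio $c$} is the law $F_c=F_c(\M)$ on $\mathbb R_+$ with $\int(1+tx)^{-1}dF_c(x)=\tau(u)$. We write $\cN_K(c)$ for the weak closure of the set of such laws over all models of rank at most $K$. We write $\mathcal C_K(c)$ for the same closure over commutative models of rank at most $K$.
\end{definition}

The element $Y$ is off-diagonal, so $Y^2$ has law $(2cF_c+(1-c)\delta_0)/(1+c)$ under $\tau_c$. In particular $\|Y\|^2$ is the right end of the support of $F_c$, and it bounds both $\|d\|$ and $c\|e\|$. Expanding \eqref{dyson} in powers of $-t$ shows that the $k$th moment of $F_c$ is $m_k=\tau(u_k)$, where $u_0=v_0=1$ and
\begin{equation}\label{rec}
u_k=\sum_{i+j=k-1}u_i\,\eta v_j,\qquad v_k=c\sum_{i+j=k-1}v_i\,\eta^*u_j.
\end{equation}
For example,
\begin{equation}\label{m2}
m_1=\tau(d)=\tau(e),\qquad m_2=\tau(d^2)+c\,\tau(e^2).
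\end{equation}

\begin{remark}\label{remClasses}
These classes contain the limits of the matrices \eqref{model}.
\begin{enumerate}
\item Every L.S.D. in Theorem 4.1 of HP belongs to $\mathcal C_K(c)$. For compactly supported $H,G$, take $\cA=L^\infty(H)$ and $\cB=L^\infty(G)$, with the coordinate functions as $A_r,B_r$. Then \eqref{dyson} is their system at $z=-1/t$. General $H,G$ are reached by truncation, as in their Theorem 4.7.
\item Let the innovations be complex Gaussian, and let the scaling matrices have bounded normalized traces. Then any L.S.D. belongs to $\cN_K(c)$, whether or not the matrices commute. For bounded operator norms, apply Theorem \ref{gauss} to the Hermitian dilation of $X_n/\sqrt n$. In general, capping the eigenvalues of the scaling matrices at a level $L$ changes $F^{S_n}$ by $O(1/L)$.
\end{enumerate}
\end{remark}

For $T=T_1\oplus T_2$ with $0\le T\le1$, let $\M^T$ be the model with map $b\mapsto T_1\eta(T_2bT_2)T_1$. Its semicircular element is $TYT$. Passing to $\M^T$ preserves commutativity and increases neither the rank nor $\|Y\|$. If $T\Pi=\Pi$ for a projection $\Pi$, then \eqref{rank} gives
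\begin{equation}\label{rescale}
\|F_c(\M^T)-F_c(\M)\|_\infty\le(1+1/c)\,\tau_c(1-\Pi).
\end{equation}

\begin{lemma}\label{closure}
\textbf{(Limits are attained):} Suppose that $F_c(\M_m)\to F$ weakly, where $F$ has compact support. Then $F=F_c(\M)$ for a model $\M$ with the following properties.
\begin{enumerate}
\item If all $\M_m$ have rank at most $K$, or all are commutative, then the same holds for $\M$.
\item If $F_{c'}(\M_m)\to F'$ for some $c'>0$, then $F_{c'}(\M)=F'$.
\item If the $\M_m$ are commutative and $P(\M_m)\to P$, where $P$ and $F$ have the same mean, then $P(\M)=P$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{appClosure}.

\section{A lower bound on the number of components}\label{secK}

Let $\mathrm{MP}_c(\sigma)$ be the Marchenko--Pastur law with ratio $c$ and mean $\sigma$. Its upper edge is $\sigma\lambda_+$, where $\lambda_+=(1+\sqrt c)^2$.

\begin{theorem}\label{thmK}
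Fix $c>0$, an integer $K\ge1$, numbers $0\le a_0<a_1<\dots<a_K$, and weights $w_0,\dots,w_K>0$ with sum $1$. Let
\[
F^\eps=\sum_{j=0}^Kw_j\,\mathrm{MP}_c(1+\eps a_j).
\]
There is $\eps_0>0$ such that, for $0<\eps<\eps_0$,
\[
F^\eps\in\mathcal C_{K+1}(c)\qquad\text{and}\qquad F^\eps\notin\cN_K(c).
\]
\end{theorem}

The inclusion is immediate. Split the rows and the columns into groups of proportions $w_j$. Let $A_j$ be $1+\eps a_j$ times the projection on the $j$th row group, and let $B_j$ be $1/w_j$ times the projection on the $j$th column group. This diagonal model has L.S.D. $F^\eps$.

\begin{corollary}
For every $c>0$, the sequences $\mathcal C_K(c)$ and $\cN_K(c)$ are strictly increasing in $K$. The L\'evy distance from $F^{S_n}$ to $\cN_K(c)$ tends to $0$ in probability for the $K$-component models of Remark \ref{remClasses}. For the diagonal model above with $0<\eps<\eps_0$, it tends to a positive constant.
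\end{corollary}

\begin{remark}
Since $\cN_K(c)$ is closed, the L.S.D. stays outside it when a sufficiently small multiple of the identity is added to each $A_j$ and $B_j$. The separation therefore also occurs with positive definite scaling matrices.
\end{remark}

\subsection{Sketch of the proof}

We suppose that $F^\eps\in\cN_K(c)$ along a sequence $\eps\to0$, and examine the Stieltjes transform at distance of order $\eps$ from the upper edge.
\begin{enumerate}
\item The first two moments force $d$ and $e$ to be within $O(\eps)$ of $1$ in $L^2$.
\item A stability inequality turns this into an $L^4$ bound on the solution of \eqref{dyson}.
\item That bound lets us pass to a limiting system of at most $K$ quadratic equations, which has at most $2^K$ nondegenerate solutions.
\item On the same scale, the transform of $F^\eps$ is a sum of $K+1$ square roots, which has $2^{K+1}$ branches.
\end{enumerate}

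Write $\cS=\cS_1$, $D=\cS1=d\oplus e$ and $\Tr(a\oplus b)=\tau(a)+\tau(b)$. The norms $\|\cdot\|_q$ refer to $\Tr$, for which $\cS$ is symmetric. By positivity and the Kadison--Schwarz inequality, $\cS$ has norm at most $\|D\|$ on $L^1$, $L^2$ and $L^\infty$. Put
\[
\beta=c^{-1/4}\oplus c^{1/4},\qquad s_0=\tfrac12\min\{c^{1/4},c^{-1/4}\},\qquad\kappa=s_0^2/54 .
\]
The element $\beta$ is central, so $\varphi(f)=\Tr(\beta f)/\Tr\beta$ is a tracial state.

\subsubsection{Assumptions}

We first consider a family of models of rank at most $K$, indexed by a sequence $\eps\to0$, with the following properties.
\begin{enumerate}
\item[\textbf{A1}] $D\le1+\kappa$ and $\|D-1\|_2=O(\eps)$.
\item[\textbf{A2}] $\|Y\|^2\le\lambda_+(1+\eps a_K)$ and $\|F_c-F^\eps\|_\infty=O(\eps^2)$.
\end{enumerate}

Let $0<\theta\le1$ satisfy $\lambda_+/\theta>\|Y\|^2$. Evaluate $u,v$ at $t=-\theta/\lambda_+$, and define
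\[
W=\frac{\sqrt c\,u\oplus v}{1+\sqrt c},\qquad g=\beta^{-1}(W-1),\qquad y=gW^{-1},\qquad\delta=\theta D-1 .
\]
The normalization makes $W=1$ at the upper edge of $\mathrm{MP}_c(1)$. The next two lemmas hold for any model.

\begin{lemma}\label{edge}
We have $0<W^{-1}\le1+\beta^2$, and the two components of $g$ have the same trace. Moreover,
\begin{gather}
y=\theta\cS g+\beta\delta,\label{eqg}\\
\theta\Tr(f\,\cS f)\le\Tr(fW^{-1}fW^{-1})\quad\text{for all }f=f^*\in\cD.\label{stab}
\end{gather}
\end{lemma}

Inequality \eqref{stab} is a form of the bound on the saturated self-energy operator of Ajanki, Erd\H os and Kr\"uger (2017, 2019). The following consequence is our main estimate. It requires no irreducibility, and its constant does not deteriorate as $\lambda_+/\theta$ approaches the spectrum.

\begin{lemma}\label{L4}
\textbf{(Fourth moment bound):} If $\delta\le\kappa$, then
\[
\Tr\big(g^4\ind_{\{g\le s_0\}}\big)+\Tr\big(g\ind_{\{g>s_0\}}\big)\le C\|\delta\|_2^2,
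\]
where $C$ depends only on $c$.
\end{lemma}

For fixed $\zeta>a_K$ and small $\eps$, assumption \textbf{A2} allows the choice $\theta=1-\eps\zeta$. With this choice put
\[
\mu_\zeta=-\eps^{-1/2}g\ind_{\{g\le s_0\}},\qquad V=(D-1)/\eps .
\]

\begin{lemma}\label{scaling}
\textbf{(Edge scaling):} Under \textbf{A1--A2}, for fixed $\zeta,\zeta'>a_K$, we have $\|\mu_\zeta\|_4=O(1)$ and
\begin{align}
\|\mu_\zeta-\cS\mu_\zeta\|_2&\to0,\label{s1}\\
\varphi(\mu_\zeta^2+V-\zeta)&\to0,\label{s2}\\
\varphi\big(\mu_{\zeta'}(\mu_\zeta^2+V-\zeta)\big)-\varphi\big(\mu_\zeta(\mu_{\zeta'}^2+V-\zeta')\big)&\to0,\label{s3}\\
\varphi(\mu_\zeta)&\to\sum_{j=0}^Kw_j\sqrt{\zeta-a_j}.\label{s4}
\end{align}
\end{lemma}

Lemmas \ref{edge}--\ref{scaling} are proved in Appendix \ref{appEdge}.

\begin{theorem}\label{noA}
No family of models of rank at most $K$ satisfies \textbf{A1--A2}.
\end{theorem}

\begin{proof}
\textbf{Step 1: a finite-dimensional limit.} Let $\mathcal U$ be the real vector space with one basis symbol $[\zeta]$ for each rational $\zeta>a_K$. For $\xi\in\mathcal U$, let $\xi_\eps$ be obtained by replacing each $[\zeta]$ with $\mu_\zeta$. Along a diagonal subsequence, $\varphi(V)$ converges and all of the following limits exist:
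\begin{gather*}
\mathcal L(\xi)=\lim\varphi(\xi_\eps),\qquad \mathcal L_V(\xi)=\lim\varphi(V\xi_\eps),\\
(\xi,\xi')=\lim\varphi(\xi_\eps\xi'_\eps),\qquad\Theta(\xi,\xi',\xi'')=\lim\Re\,\varphi(\xi_\eps\xi'_\eps\xi''_\eps).
\end{gather*}
The form $\Theta$ is symmetric. By H\"older's inequality and the $L^4$ bound, each form vanishes when one of its arguments satisfies $(\xi,\xi)=0$. All four forms thus descend to the quotient $\mathcal V$ of $\mathcal U$ by these null vectors.

The positive eigenvalues of $\cS$ on $L^2$ are the nonzero singular values of $\eta$. Their eigenvectors span a space of dimension at most $K$, and the distance of any $f$ from that space is at most $\|f-\cS f\|_2$. By \eqref{s1}, the Gram determinant of any $K+1$ elements of $\mathcal V$ vanishes. Hence $k=\dim\mathcal V\le K$, and $k\ge1$ by \eqref{s4}.

\textbf{Step 2: quadratic equations.} Choose a basis $\xi_i=[\zeta_i]$, $1\le i\le k$, of $\mathcal V$. By \eqref{s3}, the vector $\xi=[\zeta]$ solves
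\begin{equation}\label{quad}
\Theta(\xi_i,\xi,\xi)+\mathcal L_V(\xi_i)-\zeta\mathcal L(\xi_i)=\Theta(\xi,\xi_i,\xi_i)+\mathcal L_V(\xi)-\zeta_i\mathcal L(\xi),\qquad1\le i\le k.
\end{equation}
These are $k$ equations of degree at most $2$ in the $k$ coordinates of $\xi$. By \eqref{s2} and \eqref{s4},
\[
\lim_\eps\varphi\big((\mu_\zeta-\sqrt\zeta)^2\big)=2\zeta-\lim_\eps\varphi(V)-2\sqrt\zeta\sum_jw_j\sqrt{\zeta-a_j},
\]
which stays bounded as $\zeta\to\infty$. H\"older's inequality then gives $\Theta(\xi_i,\xi_j,[\zeta])=\sqrt\zeta\,(\xi_i,\xi_j)+O(1)$. So the Jacobian of \eqref{quad} in $\xi$, at $\xi=[\zeta]$, is $2\sqrt\zeta$ times the Gram matrix of the basis plus a bounded matrix. It is invertible for all large rational $\zeta$.

\textbf{Step 3: counting branches.} Let $\mathcal Z\subset\mathbb C\times\mathbb C^k$ be the set of complex solutions $(\zeta,\xi)$ of \eqref{quad} with invertible Jacobian. Let $\mathcal Z'\subset\mathbb C^2$ be its image under $(\zeta,\xi)\mapsto(\zeta,\mathcal L(\xi))$. By Theorem \ref{bezout}, $\mathcal Z'$ is constructible and has at most $2^K$ points above each $\zeta$. By \eqref{s4}, it contains infinitely many points of the curve
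\[
\Big\{(\zeta,s):\prod_{\sigma\in\{\pm1\}^{K+1}}\Big(s-\sum_{j=0}^K\sigma_jw_j\sqrt{\zeta-a_j}\Big)=0\Big\}.
\]
A small loop around $a_j$ changes the sign of the $j$th square root only. The $2^{K+1}$ branches are therefore distinct and are permuted transitively, so the curve is irreducible. Thus $\mathcal Z'$ contains all but finitely many of its points. This gives $2^{K+1}$ points above a generic $\zeta$, a contradiction.
\end{proof}

\subsection{The lower bound under general conditions}

\begin{proof}[Proof of Theorem \ref{thmK}]
Suppose that $F^\eps\in\cN_K(c)$ along a sequence $\eps\to0$. By Lemma \ref{closure}, each such $F^\eps$ equals $F_c(\M)$ for a model of rank at most $K$. Then $\|Y\|^2=\lambda_+(1+\eps a_K)$, so $\|D\|$ is bounded. By \eqref{m2},
\[
\tau\big((d-1)^2\big)+c\,\tau\big((e-1)^2\big)=m_2-2(1+c)m_1+1+c=(1+c)\,\eps^2\sum_jw_ja_j^2 .
\]
Let $\Pi=\ind_{\{D\le1+\kappa\}}$ and $T=\max\{1,D/(1+\kappa)\}^{-1/2}$. Chebyshev's inequality gives $\Tr(1-\Pi)=O(\eps^2)$. Hence $\|1-T\|_2$ and $\|1-T^2\|_2$ are $O(\eps)$.

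In the model $\M^T$, the element $D$ is replaced by $T\cS(T^2)T\le TDT\le1+\kappa$. This differs from $D$ by $O(\eps)$ in $L^2$, so $\M^T$ satisfies \textbf{A1}. It satisfies \textbf{A2} by \eqref{rescale}, which contradicts Theorem \ref{noA}.
\end{proof}

\section{Limits to the relaxation of commutativity}\label{secC}

The example consists of independent samples from two populations. We start with the following conditions and treat $c\ge2$ in Corollary \ref{corC}.
\begin{enumerate}
\item[\textbf{B1}] $0<c<2$.
\item[\textbf{B2}] $P$ has mean $1$ and exactly two atoms, which satisfy $0<d_1<c/(2-c)<d_2$.
\end{enumerate}
For $c=1$, every two-point law on $(0,\infty)$ with mean $1$ qualifies. Under \textbf{B1--B2} we can fix $\rho\in(|c-1|,1)$ with $d_1<c/(1\pm\rho)<d_2$. Put $n_\pm=\frac12(1\pm(c-1)/\rho)$, and define $\pi_{i\pm}$ by
\begin{equation}\label{pi}
\pi_{1\pm}+\pi_{2\pm}=n_\pm(1\pm\rho)/c,\qquad d_1\pi_{1\pm}+d_2\pi_{2\pm}=n_\pm .
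\end{equation}
These four numbers are positive. Summing over the signs shows that $\pi_{i+}+\pi_{i-}=P(\{d_i\})$.

Let $0\le\omega\le4\min\pi_{i\pm}$. Take $\cA=\mathbb C^4\oplus M_2(\mathbb C)$, with weight $\pi_{i\pm}-\omega/4$ on the coordinate $(i,\pm)$ and weight $\omega$ on $M_2(\mathbb C)$. Summands of weight $0$ are dropped. On $\mathbb C^4$, let $\Sigma$ equal $d_i$ at $(i,\pm)$, and let $Q_\pm$ be the indicator of the coordinates with sign $\pm$. On $M_2(\mathbb C)$, let
\[
\Sigma=\begin{pmatrix}d_1&0\\0&d_2\end{pmatrix},\qquad Q_\pm=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}.
\]
Take $\cB=\mathbb C^2$ with weights $n_\pm$ and coordinate projections $B_\pm$. The model $\M_\omega$ has the two components
\[
(A_\pm,B_\pm),\qquad A_\pm=n_\pm^{-1}\,\Sigma^{1/2}Q_\pm\Sigma^{1/2}.
\]
Repeating each summand in proportion to its weight gives matrices of the form \eqref{model}. With complex Gaussian innovations, their L.S.D. is $F_c(\M_\omega)$ by Theorem \ref{gauss}. The model $\M_0$ is commutative, and $P(\M_\omega)=P$ for every $\omega$.

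\begin{theorem}\label{thmC}
Assume \textbf{B1--B2}. Call a law $F$ \emph{admissible} if it has the same second and fourth moments as $F_c(\M_0)$ and
\begin{equation}\label{atom}
F((0,\infty))\le\frac{1+c-\rho}{2c}.
\end{equation}
\begin{enumerate}
\item Let $\M$ be a commutative model of any rank with $P(\M)=P$. If $F_c(\M)$ is admissible, then $F_c(\M)=F_c(\M_0)$.
\item Every $F_c(\M_\omega)$ is admissible. Its first five moments agree with those of $F_c(\M_0)$, and its sixth moment is smaller by $\frac32\,\omega\rho^2d_1^2d_2^2(d_2-d_1)^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appC}. Thus the population spectrum, two moments and the mass at zero leave exactly one commutative law, while two noncommuting components give a continuum of laws.

\begin{corollary}\label{corC}
For every $c>0$ there is a two-component model $\M$, with $B_\pm$ diagonal and $A_\pm$ diagonal outside an arbitrarily small fraction of the coordinates, for which the following hold.
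\begin{enumerate}
\item No sequence of commutative models $\M'_m$ satisfies both $P(\M'_m)\to P(\M)$ and $F_c(\M'_m)\to F_c(\M)$.
\item For each sufficiently small $c'>0$, no sequence of commutative models satisfies both $F_{c'}(\M'_m)\to F_{c'}(\M)$ and $F_c(\M'_m)\to F_c(\M)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $c<2$, take $\M=\M_\omega$ with $\omega>0$ small. If (1) failed, Lemma \ref{closure} would give a commutative model with the same $P$ and $F_c$ as $\M$. This contradicts Theorem \ref{thmC}.

For $c\ge2$, take the example for ratio $1$ and append zero rows making up a fraction $1-1/c$ of all rows. In a commutative model with the same $P$ and $F_c$, the set $\{d>0\}$ has mass $1/c$ and supports the range of $\eta$. Restricting to this set gives the same contradiction at ratio $1$.

Suppose that (2) fails along a sequence $c'\to0$. For each such $c'$, Lemma \ref{closure} gives a commutative model with the same $F_c$ and $F_{c'}$ as $\M$. The support of $F_c(\M)$ bounds $d$ and $e$ in all these models. By \eqref{rec}, the $k$th moment of $F_{c'}$ is then $\tau(d^k)+O(c')$, uniformly over these models and $\M$. Their population spectra therefore converge to $P(\M)$, contradicting (1).
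\end{proof}

\begin{remark}
Theorem 7.1 of HP requires certain ranks or nuclear norms, which measure the failure of commutativity, to be $o(p)$. For $\M_\omega$ these quantities are $O(\omega p)$. If $o(p)$ is replaced by any fixed fraction of $p$, it can thus happen that no choice of $K$, $H$ and $G$ gives the correct L.S.D. at both ratios $c$ and $c'$.
\end{remark}

\section{A special case}\label{secEx}

Take $c=1$, $P=\frac12(\delta_{1/2}+\delta_{3/2})$ and $\rho=1/6$. Then $n_\pm=1/2$ and
\[
(\pi_{1+},\pi_{2+},\pi_{1-},\pi_{2-})=\tfrac1{24}(9,5,3,7).
\]
Any $\omega\le1/2$ is allowed, and the gap in the sixth moment is $3\omega/128$.

For $\omega=0$, the matrix $X_n$ is block diagonal, with blocks of sizes $\frac{7n}{12}\times\frac n2$ and $\frac{5n}{12}\times\frac n2$. Its L.S.D. has mass $1/12$ at zero, although neither $H$ nor $G$ has an atom at the origin. The formula $F(\{0\})=\max\{0,1-1/c\}$ in Theorem 5.1 of HP therefore needs a further hypothesis. We have not used that formula.

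\section*{References}
{\small
Ajanki, O., Erd\H os, L. and Kr\"uger, T. (2017): Singularities of solutions to quadratic vector equations on the complex upper half-plane. \emph{Comm. Pure Appl. Math.} \textbf{70}, 1672--1705.

Ajanki, O., Erd\H os, L. and Kr\"uger, T. (2019): Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probab. Theory Related Fields} \textbf{173}, 293--373.

Alt, J., Erd\H os, L. and Kr\"uger, T. (2020): The Dyson equation with linear self-energy: spectral bands, edges and cusps. \emph{Doc. Math.} \textbf{25}, 1421--1539.

Bandeira, A., Boedihardjo, M. and van Handel, R. (2023): Matrix concentration inequalities and free probability. \emph{Invent. Math.} \textbf{234}, 419--487.

Benaych-Georges, F. and Couillet, R. (2016): Spectral analysis of the Gram matrix of mixture models. \emph{ESAIM Probab. Stat.} \textbf{20}, 217--237.

Couillet, R. and Hachem, W. (2014): Analysis of the limiting spectral measure of large random matrices of the separable covariance type. \emph{Random Matrices Theory Appl.} \textbf{3}; arXiv:1310.8094.

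Deitmar, B. (2026): Spectral approximation for the separable covariance mixture model. arXiv:2604.18181.

Hachem, W., Loubaton, P. and Najim, J. (2007): Deterministic equivalents for certain functionals of large random matrices. \emph{Ann. Appl. Probab.} \textbf{17}, 875--930.

Hazarika, J. and Paul, D. (2025): L.S.D. of sample covariances of superposition of matrices with separable covariance structure. arXiv:2507.18505, version of 29 January 2026.

Hazarika, J. and Paul, D. (2026): CLT for linear spectral statistics of sample covariances of superimposition of separable covariance components. arXiv:2611.34323.

Jekel, D., Lee, Y., Nelson, B. and Pi, J. (2025): Strong convergence to operator-valued semicirculars. arXiv:2506.19940.

Kr\"uger, T. and Renfrew, D. (2021): Singularity degree of structured random matrices. arXiv:2108.08811.

Mei, T., Wang, C. and Yao, J. (2023): On singular values of data matrices with general independent columns. \emph{Ann. Statist.} \textbf{51}; arXiv:2108.06677.

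Scarf, H. (1958): A min-max solution of an inventory problem. In \emph{Studies in the Mathematical Theory of Inventory and Production}, Stanford University Press.

Shlyakhtenko, D. (1999): $A$-valued semicircular systems. \emph{J. Funct. Anal.} \textbf{166}, 1--47.

Speicher, R. (1998): Combinatorial theory of the free product with amalgamation and operator-valued free probability theory. \emph{Mem. Amer. Math. Soc.} \textbf{132}.

Varopoulos, N. (1985): Hardy--Littlewood theory for semigroups. \emph{J. Funct. Anal.} \textbf{63}, 240--260.

Zhang, L. (2006): \emph{Spectral Analysis of Large Dimensional Random Matrices}. PhD thesis, National University of Singapore.
\par}

\appendix

\section{Proof of Lemma \ref{closure}}\label{appClosure}

We first make the models uniformly bounded. Let $F$ be supported in $[0,L)$. In $\M_m$, let $U=u\oplus v$ at $t=1/L$, and let $\Pi=\ind_{\{U\ge1/4\}}$. Since $U\ge\frac12(1-\E\ind_{\{Y^2>L\}})$,
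\[
\tfrac14\tau_c(1-\Pi)\ge\tau_c\big((1-\Pi)U\big)\ge\tfrac12\tau_c(1-\Pi)-\tfrac12\tau_c\big(\ind_{\{Y^2>L\}}\big).
\]
Hence $\tau_c(1-\Pi)\to0$. Also $\Pi\le4U$, so \eqref{dyson} gives
\[
\Pi\,\cS_c(\Pi)\,\Pi\le4L\,\Pi(U^{-1}-1)\Pi\le12L .
\]
Replace $\M_m$ by $\M_m^\Pi$. By \eqref{rescale}, this changes the limit of neither $F_c$ nor $F_{c'}$. The elements $d,e$ are now bounded uniformly in $m$. Thus $\eta$ and $\eta^*$ are uniformly bounded, both in operator norm and in $L^2$.

Let $\cA,\cB$ be the tracial ultraproducts of the algebras along a free ultrafilter. The two bounds show that the maps induce completely positive maps between $\cA$ and $\cB$, adjoint to each other. These are normal because $\tau\circ\eta=\tau(e\,\cdot)$ and $\tau\circ\eta^*=\tau(d\,\cdot)$. Call this model $\M$. By \eqref{rec}, its moments at any ratio are the limits of the corresponding moments. The supports are uniformly bounded, so $F_c(\M)=F$ and (2) holds.

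Commutativity passes to the ultraproduct. So does the vanishing of the Gram determinant of any $K+1$ elements in the range of $\eta$. This proves (1).

In the commutative case, the replacement by $\M_m^\Pi$ only decreases $d$. Hence $P(\M)$ is stochastically dominated by $P$. Both laws have the mean of $F$, so they coincide. This proves (3). \qed

\section{Estimates near the upper edge}\label{appEdge}

\subsection{Proof of Lemma \ref{edge}}

Since $t<0$, we have $u,v\ge1$, which gives the bound on $W^{-1}$. Substitution in \eqref{dyson} yields $1-W^{-1}=\beta^2(\theta\cS W-1)$. As $\cS(\beta f)=\beta^{-1}\cS f$, this is \eqref{eqg}. From \eqref{dyson} we also have $c(1-\tau(u))=ct\,\tau(u\,\eta v)=1-\tau(v)$. In terms of $g$, this says that its two components have equal traces.

For \eqref{stab}, put $z=(\lambda_+/\theta)^{1/2}$, $R=\E(z-Y)^{-1}=(u\oplus v)/z$ and $N=\E(z-Y)^{-2}$. Consider the positive map $\Gamma f=R\,\cS_c(f)R$. Differentiating $R^{-1}=z-\cS_cR$ in $z$ gives $\Gamma N=N-R^2\le N$. Since $N$ is positive and invertible, the powers of $\Gamma$ are uniformly bounded on $\cD$.

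The map $\Gamma$ is symmetric for the inner product $[f,h]=\tau_c(f^*R^{-1}hR^{-1})$. If $[f,f]=1$, repeated use of the Cauchy--Schwarz inequality gives $[f,\Gamma f]^{2^k}\le[f,\Gamma^{2^k}f]$ for all $k\ge1$. The right side is bounded in $k$, so $[f,\Gamma f]\le[f,f]$ for every $f$. Applied to $c^{-1}a\oplus b$, this is \eqref{stab} for $f=a\oplus b$. \qed

\subsection{Proof of Lemma \ref{L4}}

The formula $\Lambda(I\times I')=\theta\Tr\big(\ind_I(g)\,\cS\ind_{I'}(g)\big)$ defines a symmetric positive measure on $\mathbb R^2$. For continuous real functions $f,\psi$, evaluated at $g$ inside traces, put
\[
\mathcal E(f,\psi)=\Tr\big((1+\delta)f\psi\big)-\theta\Tr(f\,\cS\psi)=\frac12\iint\big(f(s)-f(s')\big)\big(\psi(s)-\psi(s')\big)\,d\Lambda .
\]
By \eqref{eqg} and \eqref{stab},
\begin{align}
\mathcal E(\psi,g)&=\Tr\big(\psi\cdot(g-y)\big)+\Tr\big(\delta\psi\cdot(g+\beta)\big),\label{E1}\\
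\mathcal E(f,f)&\ge\Tr\big(f^2(1-W^{-2})\big)+\Tr(\delta f^2).\label{E2}
\end{align}
Apart from $\delta$, all factors on the right commute.

\textbf{Negative part.} Let $\psi(s)=-s_-^2$, where $s_-=\max\{-s,0\}$. This function is nondecreasing, so $\mathcal E(\psi,g)\ge0$. On $\{g<0\}$ we have $|g|\le\beta^{-1}$ and $g-y=\beta g^2W^{-1}\ge\beta g^2$. Hence \eqref{E1} gives $\Tr(g_-^4)\le C\|\delta\|_2\|g_-^2\|_2$, and so $\Tr(g_-^4)\le C\|\delta\|_2^2$.

\textbf{Positive part.} Now let $\psi(s)=0$ for $s\le0$, $\psi(s)=s^2$ for $0\le s\le s_0$, and $\psi(s)=2s_0s-s_0^2$ for $s\ge s_0$. Let $f(s)=\int_0^s\sqrt{\psi'}$. By the Cauchy--Schwarz inequality,
\[
\big(f(s)-f(s')\big)^2\le\big(\psi(s)-\psi(s')\big)(s-s').
\]
Thus $\mathcal E(f,f)\le\mathcal E(\psi,g)$. This is the Stroock--Varopoulos argument (Varopoulos, 1985). Put $\Delta(s)=s\psi(s)-f(s)^2$. Combining \eqref{E1} and \eqref{E2} gives
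\begin{equation}\label{E3}
\Tr\Big(\frac{W-1}{W^2}\big[g\psi-(W+1)\Delta\big]\Big)\le\Tr\big(\delta(\Delta+\beta\psi)\big).
\end{equation}
We have $\Delta=s^3/9$ on $[0,s_0]$ and $\Delta=\frac13s_0^2s-\frac29s_0^3$ beyond $s_0$. So $0\le\Delta\le\frac13\psi\min\{s,s_0\}$ for $s\ge0$. Since $\beta s_0\le\frac12$ and $s_0\le\beta/2$, it follows that
\[
(W+1)\Delta\le\tfrac56\,g\psi,\qquad 0\le\Delta+\beta\psi\le2\beta\psi .
\]
The left side of \eqref{E3} is therefore at least $\frac16\Tr(\beta\psi y^2)$.

On $\{g>0\}$ we have $y\ge\frac23\min\{g,s_0\}$. Since $\delta\le\kappa=s_0^2/54$, the contribution of $\{g>s_0\}$ to the right side of \eqref{E3} is at most $\frac1{12}\Tr(\beta\psi y^2)$. We absorb it on the left and obtain
\[
\Tr\big(g^4\ind_{\{0<g\le s_0\}}\big)+\Tr\big(g\ind_{\{g>s_0\}}\big)\le C\Tr(\beta\psi y^2)\le C'\|\delta\|_2\,\big\|g^2\ind_{\{0<g\le s_0\}}\big\|_2 .
\]
The last norm is at most the square root of the left side. This completes the proof. \qed

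\subsection{Proof of Lemma \ref{scaling}}

Constants may now depend on $\zeta$ and $\zeta'$. Put $J=\ind_{\{g>s_0\}}$ and $\tilde g=g(1-J)=-\sqrt\eps\,\mu_\zeta$. By \textbf{A1}, we have $\delta\le\kappa$ and $\|\delta\|_2=O(\eps)$. Lemma \ref{L4} gives
\begin{equation}\label{bounds}
\|\tilde g\|_4=O(\eps^{1/2}),\qquad\|g-\tilde g\|_1+\Tr J=O(\eps^2).
\end{equation}
In particular $\|\mu_\zeta\|_4=O(1)$. By Lemma \ref{edge}, the elements $\tilde g$, $y$ and $\cS g=\theta^{-1}(y+\beta)-\beta D$ are bounded in operator norm. Expanding $y=g/(1+\beta g)$ and $\theta^{-1}$, we get
\begin{equation}\label{expand}
\cS g=\tilde g-\eps\beta(\mu_\zeta^2+V-\zeta)+r,\qquad|r|\le C\big(|\tilde g|^3+\eps^{3/2}+J\big),
\end{equation}
where $r$ is a function of $g$ and $\beta$. By \eqref{bounds},
\begin{equation}\label{rem}
\|r\|_2=O(\eps),\qquad\|r(1-J)\|_{4/3}=O(\eps^{3/2}),\qquad\|rJ\|_1=O(\eps^2).
\end{equation}

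\textbf{Proof of \eqref{s1}.} The element $\cS(g-\tilde g)$ is bounded and has $L^1$ norm $O(\eps^2)$. Its $L^2$ norm is thus $O(\eps)$. Together with \eqref{expand}, this gives $\|\cS\tilde g-\tilde g\|_2=O(\eps)$.

\textbf{Proof of \eqref{s2}.} We have $\Tr\cS g=\Tr(Dg)=\Tr\tilde g+O(\eps^{3/2})$. Compare this with the trace of \eqref{expand} and divide by $\eps$.

\textbf{Proof of \eqref{s3}.} Let primes refer to $\zeta'$. Since $\cS g$ is bounded, $\Tr(g'\cS g)=\Tr(\tilde g'\cS g)+O(\eps^2)$. By \eqref{bounds} and \eqref{rem}, $\Tr(\tilde g'r)=O(\eps^2)$. Hence
\[
\Tr(g'\cS g)=\Tr(\tilde g'\tilde g)+\eps^{3/2}\Tr\big(\beta\mu_{\zeta'}(\mu_\zeta^2+V-\zeta)\big)+O(\eps^2).
\]
The left side and the first term on the right are symmetric in $\zeta,\zeta'$. This proves \eqref{s3}.

\textbf{Proof of \eqref{s4}.} The law $\mathrm{MP}_c(\sigma)$ comes from the model $\cA=\cB=\mathbb C$, $\eta=\sigma$. For this model both components of $g$ equal one number $\gamma>-\min\{c^{1/4},c^{-1/4}\}$, and \eqref{eqg} reads
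\[
\gamma^2=(1-\theta\sigma)(\gamma+c^{1/4})(\gamma+c^{-1/4}).
\]
The number $\gamma$ is negative for small $\theta$ and cannot vanish while $\theta\sigma<1$. For $\sigma=1+\eps a_j$, therefore, $\gamma=-\sqrt{\eps(\zeta-a_j)}+O(\eps)$.

In any model, $\varphi(g)$ is the common trace of the two components of $g$. It is thus a fixed affine function of $\tau(u)=\int(1+tx)^{-1}dF_c(x)$. The integrand has total variation $O(1/\eps)$ on $[0,\lambda_+(1+\eps a_K)]$. By \textbf{A2}, replacing $F_c$ with $F^\eps$ changes the integral by $O(\eps)$. So
\[
\varphi(g)=-\sqrt\eps\sum_jw_j\sqrt{\zeta-a_j}+O(\eps),
\]
and \eqref{s4} follows from \eqref{bounds}. \qed

\section{Proof of Theorem \ref{thmC}}\label{appC}

\subsection{Supporting results}

For any model and any $t>0$,
\begin{equation}\label{logdet}
I(t):=\int\log(1+tx)\,dF_c(x)=\tau\big(\log(1+t\,\eta v)\big)+c^{-1}\tau(v-1-\log v).
\end{equation}
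For variance profiles this is the formula of Hachem, Loubaton and Najim (2007). To verify it, note that the right side is stationary in $v$ by \eqref{dyson}. Its derivative in $t$ is then $\tau(u\,\eta v)=(1-\tau(u))/t=I'(t)$, and both sides vanish at $t=0$.

The next lemma is a version of the classical relation between rank and matchings. For block variance profiles, compare Kr\"uger and Renfrew (2021).

\begin{lemma}\label{match}
In a commutative model, let $f_i\in\cA$ and $h_i\in\cB$ be finitely many nonnegative elements with $\sum_if_i\,\eta h_i\le1$ and $c\sum_ih_i\,\eta^*f_i\le1$. Then $F_c((0,\infty))\ge m:=\sum_i\tau(f_i\,\eta h_i)$.
\end{lemma}

\begin{proof}
For $t>0$ we have $0<u,v\le1$. Define a positive measure of mass $m$ on $(0,1]^2$ by $\Lambda(E\times E')=\sum_i\tau\big(f_i\ind_E(u)\,\eta(h_i\ind_{E'}(v))\big)$. By \eqref{logdet} and the two constraints,
\[
I(t)+c^{-1}\ge-\tau(\log u)-c^{-1}\tau(\log v)\ge-\iint\log(ss')\,d\Lambda\ge m\log t-t\iint ss'\,d\Lambda .
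\]
Since $t\,\tau(u\,\eta v)\le1$, we have $t\iint ss'\,d\Lambda\le\sum_i\|f_i\|\|h_i\|$. As $F_c$ has compact support, $I(t)/\log t\to F_c((0,\infty))$ when $t\to\infty$.
\end{proof}

Consider any model, commutative or not, with $P(\M)=P$ and $e=1$. Put $\ell=c\,\eta^*(d^{-1})$, so that $\tau(\ell)=c$. From $d=d_1+d_2-d_1d_2d^{-1}$ and from \eqref{rec},
\begin{gather}
\eta^*d=d_1+d_2-d_1d_2\,\ell/c,\label{etad}\\
m_4=\tau(d^4)+4c\,\tau(d^3)+6c^2\tau(d^2)+c^3+2c\,\tau\big((\eta^*d)^2\big).\label{m4}
\end{gather}
Hence $m_4$ determines $\tau((\ell-1)^2)$. In $\M_\omega$ we have $\tau(f(\Sigma)Q_\pm)=\sum_i\pi_{i\pm}f(d_i)$ for every function $f$. By \eqref{pi}, each $\M_\omega$ has $e=1$ and $\ell=(1+\rho,1-\rho)$.

\subsection{Proof of part 1}

By \eqref{m2}, the second moment gives $\tau(e^2)=1=\tau(e)^2$, so $e=1$. The fourth moment then gives $\tau((\ell-1)^2)=\rho^2$.

\textbf{The columns form two classes.} Apply Lemma \ref{match} with $f=1/d$ and $h=1/\max\{1,\ell\}$. It gives
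\[
F_c((0,\infty))\ge\frac{\tau(\min\{1,\ell\})}c=\frac{1+c-\tau(|\ell-1|)}{2c}.
\]
By \eqref{atom}, $\tau(|\ell-1|)\ge\rho$. This is the equality case of the Cauchy--Schwarz inequality, as in the mean--variance bound of Scarf (1958), so $|\ell-1|=\rho$. Let $\chi_\pm=\ind_{\{\ell=1\pm\rho\}}$. Since $\tau(\ell)=c$, we have $\tau(\chi_\pm)=n_\pm$.

\textbf{Each row meets only one class.} Let $q_\pm=\eta(\chi_\pm)/d$. Then $q_++q_-=1$ and $\tau(q_\pm)=n_\pm(1\pm\rho)/c$. Put $\rho'=\rho/(1+\rho)$, and take
\[
f_+=\frac{1-\rho'}d,\qquad f_-=\frac{1+\rho'q_+}d,\qquad h_\pm=\chi_\pm .
\]
We have $\sum f_\pm\,\eta h_\pm=1-\rho'q_+^2\le1$. The sum $c\sum h_\pm\,\eta^*f_\pm$ equals $1$ on the class $+$, and it is at most $(1+\rho')(1-\rho)\le1$ on the class $-$. Lemma \ref{match} yields
\[
F_c((0,\infty))\ge(1-\rho')\tau(q_+)+\tau(q_-)+\rho'\tau(q_+q_-)=\frac{1+c-\rho}{2c}+\rho'\tau(q_+q_-).
\]
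By \eqref{atom}, $q_+q_-=0$. Thus $q_\pm$ are indicators.

\textbf{Identification.} Let $\chi_{i\pm}=q_\pm\ind_{\{d=d_i\}}$, so that $\eta\chi_\pm=\sum_id_i\chi_{i\pm}$. As $\tau(\chi_\mp\,\eta^*\chi_{i\pm})=0$, the function $\eta^*\chi_{i\pm}$ is supported on the class $\pm$. On that class, the values of $e$ and $\ell$ give
\[
\sum_i\eta^*\chi_{i\pm}=1,\qquad\sum_id_i^{-1}\eta^*\chi_{i\pm}=(1\pm\rho)/c .
\]
By \eqref{pi}, the unique solution is $\eta^*\chi_{i\pm}=(d_i\pi_{i\pm}/n_\pm)\chi_\pm$. Taking traces gives $\tau(\chi_{i\pm})=\pi_{i\pm}$. On the subalgebras spanned by the $\chi_{i\pm}$ and the $\chi_\pm$, the model therefore coincides with $\M_0$. The recursion \eqref{rec} stays in these subalgebras, so $F_c(\M)=F_c(\M_0)$. \qed

\subsection{Proof of part 2}

In the matrix version of $\M_\omega$, a fraction $n_+$ of the columns has sign $+$. The remaining columns lie in the range of $A_-$, which has dimension $p\,\tau(Q_-)+o(p)$. Hence
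\[
\frac1p\operatorname{rank}X_n\le\frac{n_++n_-(1-\rho)}c+o(1)=\frac{1+c-\rho}{2c}+o(1).
\]
This gives \eqref{atom}, and it remains to compare moments.

Fix $t>0$. Let $\Psi_\omega(v)$ be the right side of \eqref{logdet} for $\M_\omega$, viewed as a function of $v=(v_+,v_-)\in(0,\infty)^2$. Put
\[
\alpha=(1+td_1v_+)(1+td_2v_-),\qquad\alpha'=(1+td_1v_-)(1+td_2v_+).
\]
On the summand $M_2(\mathbb C)$ we have $\det(1+t\,\eta v)=(\alpha+\alpha')/2$. The product of the four scalar coordinates of $1+t\,\eta v$ is $\alpha\alpha'$. Therefore
\begin{equation}\label{amgm}
\Psi_\omega(v)-\Psi_0(v)=\frac\omega2\log\frac{\alpha+\alpha'}{2\sqrt{\alpha\alpha'}}.
\end{equation}
The logarithm of a polynomial with positive coefficients is convex in the logarithms of its variables. So $\Psi_\omega$ is convex in $(\log v_+,\log v_-)$, and its stationary point $v^\omega$, given by \eqref{dyson}, is a minimizer. Writing $I_\omega$ for \eqref{logdet} in $\M_\omega$, we obtain
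\[
(\Psi_\omega-\Psi_0)(v^\omega)\le I_\omega(t)-I_0(t)\le(\Psi_\omega-\Psi_0)(v^0).
\]
By \eqref{rec} and \eqref{etad}, both $v^\omega$ and $v^0$ satisfy $v_+-v_-=-2\rho d_1d_2t^2+O(t^3)$ as $t\to0$. Also $\alpha-\alpha'=t(d_1-d_2)(v_+-v_-)$. Expanding \eqref{amgm} gives
\[
I_\omega(t)-I_0(t)=\tfrac14\,\omega\rho^2d_1^2d_2^2(d_2-d_1)^2\,t^6+O(t^7).
\]
Since $I(t)=-\sum_{k\ge1}m_k(-t)^k/k$, the first five moments agree and the sixth moments differ by the stated amount. \qed

\end{document}
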